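# Sharp Risk Bounds for Unpaired Wasserstein Denoising with Applications to Projection Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denoising is the task of estimating a signal from a corrupted copy of it. When clean and noisy examples are available but not paired, a standard approach is to transport the noisy distribution onto the clean one at minimal cost. This needs no noise model, but its error can exceed the supervised error by an arbitrarily large factor. The known general comparisons hold only after integrating over all noise levels. We give a comparison at each noise level. For every signal distribution, output distribution and dimension, the mean squared error of the transport denoiser under Gaussian noise of level $\sigma$ is at most $\tau/(\tau-\sigma)$ times that of the best supervised denoiser with the same output distribution at any level $\tau>\sigma$. This constant is optimal. For non-Gaussian noise, we show that a dimension-free guarantee against the same Gaussian benchmark holds if and only if the noise satisfies a barycentric Talagrand inequality. Consequences include a finite-sample guarantee and the near-optimality of maximum likelihood on every orbit of a compact orthogonal group.

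## 1. Introduction

Denoising is a basic problem in imaging and statistics, and learned denoisers serve as building blocks for solving other inverse problems [28]. Let $\mathcal X=\mathbb R^d$ with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. A true signal $u$ is drawn from a distribution $\mathbb P$, and we observe

$$b=u+z, \tag{1.1}$$

where $z$ is noise. Throughout, $g$ denotes a standard Gaussian vector independent of $u$. If $z=\sigma g$, a learner with unlimited pairs $(u,b)$ can attain

$$\mathrm{mmse}(\sigma)\triangleq\mathbb E\,\big\|u-\mathbb E[u\mid u+\sigma g]\big\|^2, \tag{1.2}$$

and no estimator does better.

Pairs are often unavailable. Building on Lunz, Öktem and Schönlieb [20], Heaton, Wu Fung, Lin, Osher and Yin [12] showed how to learn the projection $P_{\mathcal M}$ onto a convex set $\mathcal M$ of true signals without them. Their key idea is that a projection which pushes the noisy distribution onto the true one solves a Wasserstein problem between the two. The two distributions therefore determine it. A Wasserstein problem can also be posed when no such projection exists. With quadratic cost, it reads

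$$\min_{\hat u}\ \mathbb E\|b-\hat u\|^2\quad\text{subject to}\quad \hat u\sim\mathbb P, \tag{1.3}$$

and it is used in this form for unsupervised denoising [30].

Problem (1.3) controls the distance from $\hat u$ to $b$, whereas we care about the distance from $\hat u$ to $u$. Two recent results address the latter for general $\mathbb P$. Khribch and Chérief-Abdellatif [13, Proposition 6] showed that the error of (1.3) can exceed $\mathrm{mmse}(\sigma)$ by an arbitrarily large factor. Yet after integration over all signal-to-noise ratios, the two errors agree within a factor of two [14]. An integrated bound does not show that (1.3) is accurate at the noise levels where supervised denoising is. This leaves the following question open:

> *At a given noise level, how much accuracy is lost by replacing paired data with optimal transport?*

**Contribution.** We answer this question for every signal distribution with a finite second moment. Under Gaussian noise, the solution of (1.3) satisfies

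$$\mathrm{mmse}(\sigma)\le\mathbb E\|\hat u-u\|^2\le2\Big(1+\frac1\delta\Big)\,\mathrm{mmse}\big((1+\delta)\sigma\big)\quad\text{for all }\delta>0. \tag{1.4}$$

To our knowledge, this is the first comparison of its kind that holds for all priors without integrating over noise levels. Our main theorem also allows inexact optimization and an arbitrary output distribution, and in that generality its constant is exactly optimal. The constant in (1.4) is optimal within a factor of four. We then characterize the noise distributions for which a dimension-free bound by the Gaussian $\mathrm{mmse}$ is possible. Finally, we use the idea of [12] in reverse: projections are transport maps, so they inherit these bounds.

**Outline.** Section 2 defines transport denoisers and relates them to projections. Section 3 states the risk bounds. Section 4 reviews related works, Section 5 gives examples, and Section 6 concludes.

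## 2. Transport Denoisers

We first explain why the usual analysis of least squares is too weak here. We then define the estimators and give a version that works with samples (Algorithm 1). All distributions are assumed to have finite second moments. We write $W_2$ for the Wasserstein-2 distance and $\|v\|_{L^2}\triangleq(\mathbb E\|v\|^2)^{1/2}$.

### 2.1 Motivation

The usual argument compares the coupling $(b,\hat u)$ with $(b,u)$, which gives

$$\mathbb E\|\hat u-u\|^2\le2\,\mathbb E\langle z,\hat u-u\rangle. \tag{2.1}$$

Take $\mathbb P=\mathcal N(0,s^2I)$ and $z=\sigma g$ with $s\ll\sigma$. Then $\hat u=sb/\sqrt{s^2+\sigma^2}$. The left side of (2.1) is about $2s^2d$, but the right side is about $2\sigma sd$. The estimate correlates strongly with the noise, and most of this correlation is harmless.

We instead keep $\hat u$ fixed and replace the observation. We construct a second signal $w$ and a second noise $\tilde z$ such that $(w,\tilde z)$ is distributed as $(u,z)$. Comparing $(b,\hat u)$ with $(w+\tilde z,\hat u)$ gives

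$$\mathbb E\|\hat u-u\|^2\le\mathbb E\|\hat u-w\|^2+2\,\mathbb E\langle z-\tilde z,\hat u\rangle. \tag{2.2}$$

The signal $w$ is obtained by running a supervised denoiser backward from $\hat u$, so the first term is the supervised error. The noise $\tilde z$ is chosen close to $z$, so the harmless correlation cancels in the second term.

### 2.2 Transport Background

**Definition 2.1.** Let $\mathbb Q$ be a distribution on $\mathcal X$ and $\varepsilon\ge0$. A possibly randomized function $\hat u$ of $b$ is an *$\varepsilon$-transport estimate with target $\mathbb Q$* if

$$\hat u\sim\mathbb Q\quad\text{and}\quad\mathbb E\|b-\hat u\|^2\le W_2^2(\mathrm{law}(b),\mathbb Q)+\varepsilon.$$

It is *exact* if $\varepsilon=0$.

Problem (1.3) is the case $\mathbb Q=\mathbb P$, $\varepsilon=0$. Other targets arise when the clean data are finite or mismatched, or when the constraint is enforced only approximately.

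The next lemma is the form of the idea of [12, 20] that we use. Part (i) is the classical optimality criterion of Knott and Smith [15]. Part (ii) shows that symmetry makes the push forward assumption of [12] automatic.

**Lemma 2.2.**

1. *Let $J:\mathcal X\to\mathbb R\cup\{\infty\}$ be measurable and not identically $\infty$. If $\hat u$ almost surely minimizes $\frac12\|b-v\|^2+J(v)$ over $v$ and has a finite second moment, then $\hat u$ is an exact transport estimate whose target is its own distribution.*
2. *Let $\mathcal M$ be an orbit of a compact group of orthogonal maps that preserves $\mathrm{law}(b)$, and let $\mathbb Q$ be the invariant distribution on $\mathcal M$. Let $P_{\mathcal M}$ be a measurable choice of nearest point and $O$ an independent Haar-distributed group element. Then $O^{-1}P_{\mathcal M}(Ob)$ is an exact transport estimate with target $\mathbb Q$. Every exact transport estimate with this target is almost surely a point of $\mathcal M$ nearest to $b$.*

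The element $O$ only breaks ties. If $b$ has a density, the nearest point is almost surely unique and the estimate is $P_{\mathcal M}(b)$.

### 2.3 Algorithm

With samples in place of distributions, (1.3) becomes a linear assignment problem, which is solvable in polynomial time.

> **Algorithm 1.** Transport denoising from unpaired samples
>
> 1. Take independent observations $b_i=u_i+z_i$, $i\le n$. ◁ One may be a new test signal
> 2. Take independent clean samples $c_1,\dots,c_n\sim\mathbb P$. ◁ Independent of all $u_i,z_i$
> 3. Find a permutation $\pi$ minimizing $\sum_i\|b_i-c_{\pi(i)}\|^2$. ◁ Break ties as in Lemma 2.2
> 4. **return** $\hat u_i=c_{\pi(i)}$.

The algorithm has no tuning parameters and uses no information about the noise.

## 3. Risk Analysis

We treat Gaussian noise first, then general noise, then finite samples. The proofs are in Appendix A.

**Assumption 3.1.** The signal $u\sim\mathbb P$ and the noise $z\sim\mu$ are independent.

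The natural benchmark for a denoiser with output distribution $\mathbb Q$ is the best supervised denoiser with that output distribution:

$$S_{\mathbb Q}(\tau)\triangleq\inf\big\{\mathbb E\|v-u\|^2:\ v\text{ is a randomized function of }u+\tau g,\ v\sim\mathbb Q\big\}.$$

A sample from the posterior has distribution $\mathbb P$ and error $2\,\mathrm{mmse}(\tau)$ [3]. Transporting this sample to $\mathbb Q$ shows

$$\sqrt{S_{\mathbb Q}(\tau)}\le\sqrt{2\,\mathrm{mmse}(\tau)}+W_2(\mathbb P,\mathbb Q). \tag{3.1}$$

**Theorem 3.2** (Risk of Transport Denoisers). *Suppose Assumption 3.1 holds with $z=\sigma g$. For every $\tau>\sigma$, each $\varepsilon$-transport estimate with target $\mathbb Q$ satisfies*

$$\mathbb E\|\hat u-u\|^2\le\frac{\tau}{\tau-\sigma}\big(S_{\mathbb Q}(\tau)+\varepsilon\big). \tag{3.2}$$

Taking $\mathbb Q=\mathbb P$ and $\varepsilon=0$ gives (1.4). In particular, consider any sequence of problems in which the normalized supervised error tends to zero at all noise levels below some threshold. The error of the transport denoiser then tends to zero below the same threshold.

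**Theorem 3.3** (Optimality of the Constant). *Fix $0<\sigma<\tau$ and let $z=\sigma g$.*

1. *For each $C<\tau/(\tau-\sigma)$, there are finitely supported $\mathbb P,\mathbb Q$ in some dimension for which the exact transport estimate has error greater than $C\,S_{\mathbb Q}(\tau)$.*
2. *For each $C<(2\tau^2-\sigma^2)/(\tau^2-\sigma^2)$, there is a compactly supported $\mathbb P$ in some dimension for which the solution of (1.3) has error greater than $C\,\mathrm{mmse}(\tau)$.*

The constant in part (ii) is at least one quarter of the upper bound $2\tau/(\tau-\sigma)$. Thus the factor $1/\delta$ in (1.4) is necessary.

We next allow the noise distribution to be unknown. For a distribution $\nu$, define the barycentric transport cost [10]

$$B_\mu(\nu)\triangleq\inf\big\|x-\mathbb E[\tilde x\mid x]\big\|_{L^2},$$

where the infimum is over couplings of $x\sim\nu$ and $\tilde x\sim\mu$. We write $\mathrm{KL}$ for relative entropy.

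**Assumption 3.4.** The constant $\sigma>0$ is such that $B_\mu(\nu)^2\le2\sigma^2\,\mathrm{KL}(\nu\,|\,\mu)$ for every $\nu$.

*Remark 3.5.* Since $B_\mu(\nu)\le W_2(\nu,\mu)$, the assumption follows from Talagrand's inequality. It therefore holds for Gaussian noise with covariance at most $\sigma^2I$, and for densities $e^{-V}$ with $\nabla^2V\succeq\sigma^{-2}I$ [24, 27]. It also holds when the coordinates are independent and each lies in an interval of length $\sigma$ [10, 21]. This includes discrete noise. ◆

**Theorem 3.6.** *Under Assumptions 3.1 and 3.4, for every $\tau>2\sigma$, each $\varepsilon$-transport estimate with target $\mathbb Q$ satisfies*

$$\|\hat u-u\|_{L^2}\le\frac{\tau}{\tau-2\sigma}\Big(\sqrt{2\,\mathrm{mmse}(\tau)}+W_2(\mathbb P,\mathbb Q)+\sqrt\varepsilon\Big). \tag{3.3}$$

Here $\mathrm{mmse}$ is still the Gaussian quantity (1.2). The class in Assumption 3.4 contains $\mathcal N(0,\sigma^2I)$, so no method has worst-case error below $\mathrm{mmse}(\sigma)$ over this class, even with paired data.

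Assumption 3.4 is also necessary.

**Theorem 3.7** (Characterization of the Noise). *For a distribution $\mu$ on $\mathbb R^m$, the following are equivalent.*

1. *Assumption 3.4 holds for some $\sigma$.*
2. *There are constants $C,\tau>0$ such that, for every $n$ and every $\mathbb P$ on $(\mathbb R^m)^n$, each solution of (1.3) under independent noise $z\sim\mu^{\otimes n}$ has error at most $C\,\mathrm{mmse}(\tau)$.*

*Statement (i) implies (ii) with $C=8$ and $\tau=4\sigma$. Statement (ii) implies (i) with $\sigma=3\tau\sqrt{\max(C,2)}$.*

*Remark 3.8.* Independent sub-Gaussian coordinates do not suffice. For $k\ge1$, put $x_k=3^k$ and $p_k=e^{-4x_k^2}$. Let $\mu$ give mass $p_k$ to each of $x_k$ and $2x_k$, and the remaining mass to $0$. This distribution is sub-Gaussian. Let $\nu$ be obtained by moving the atom at $x_k$ to $2x_k$, so that $\mathrm{KL}(\nu|\mu)=2p_k\log2$. Testing $x-\mathbb E[\tilde x\mid x]$ against $\mathbf 1\{x\ge2x_k\}$ gives $B_\mu(\nu)\ge p_kx_k/\sqrt{3p_k}$. Hence Assumption 3.4 fails as $k\to\infty$. ◆

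For the sample version, let $\eta_n^2$ be the expected squared $W_2$ distance between two independent $n$-point empirical distributions of $\mathbb P$.

**Theorem 3.9.** *Under Assumptions 3.1 and 3.4, each output of Algorithm 1 satisfies*

$$\|\hat u_i-u_i\|_{L^2}\le K\big(\sqrt{2\,\mathrm{mmse}(\tau)}+\eta_n\big), \tag{3.4}$$

*with $K=\tau/(\tau-2\sigma)$ for any $\tau>2\sigma$. If $z=\sigma g$, one may take $K=\sqrt{\tau/(\tau-\sigma)}$ for any $\tau>\sigma$.*

The sampling term involves only the clean distribution. Its decay is governed by the intrinsic dimension of $\mathbb P$ [32], even when the noisy data fill the ambient space.

*Remark 3.10.* For linear measurements $b=Au+z$, replace the cost in (1.3) by $\|b-A\hat u\|^2$. Any estimate with target $A_\#\mathbb P$ lifts to one with target $\mathbb P$ by conditional sampling, so $A\hat u$ is a transport estimate of $Au$. Our bounds then control $A(\hat u-u)$. They control $\hat u-u$ if $A$ is bounded below on differences of true signals. ◆

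## 4. Related Works

### 4.1 Wasserstein Methods for Unpaired Restoration

Adversarial regularizers [20], Wasserstein-based projections [12] and the critic iteration of [22] use the Wasserstein-1 distance. The guarantee in [12] is convergence to the projection, assuming convexity and an exact push forward. We bound the distance to the true signal and need neither assumption. Wang, Wen, Yan and Liu [30] proposed transport criteria of the form (1.3). Liang [18] studies such maps with the aim of recovering the signal distribution.

The optimizer of $S_{\mathbb P}$ is a different estimator, which transports the *posterior mean* onto $\mathbb P$ [8, 9]. Its error is at most $2\,\mathrm{mmse}$, but computing it requires pairs or a noise model.

### 4.2 Integrated Risk Comparisons

Zadik [34] expressed the Gaussian width of a finite set through the integrated risk of maximum likelihood, and compared it with the integrated $\mathrm{mmse}$. Liu [19] related Gaussian suprema to rate-distortion integrals. The closest works to ours are [13, 14], which study the estimator (1.3) under Gaussian noise. By [14], the ratio of its integrated risk to the integrated $\mathrm{mmse}$ lies in $[4/\pi,2)$. Theorem 3.2 localizes this comparison to arbitrarily close noise levels, although integrating it does not recover the constant two. Theorem 3.3(ii) is a quantitative form of the unboundedness shown in [13].

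### 4.3 Least Squares and Maximum Likelihood

Projection onto a set can miss the minimax rate [2], even when the set is convex [5]. For convex classes, Chatterjee [5] proved that it is admissible up to a constant, and Kur, Putterman and Rakhlin [17] traced its suboptimality to bias. The cancellation in (2.2) resembles Chatterjee's comparison of local Gaussian widths at different points. Recovery thresholds for maximum likelihood have been studied model by model, for example in sparse tensor PCA [6] and Gaussian planted matching [7, 16, 31].

### 4.4 Transport and Information Inequalities

Our main tool is Talagrand's inequality [27]. Its use under an information constraint is related to [1], and bounding correlation with noise by mutual information goes back to [26, 33]. Barycentric inequalities, their duality and their tensorization are developed in [10], following Marton [21]. The new ingredients here are the construction of the pair $(w,\tilde z)$ and the priors used in the converse results.

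## 5. Examples

All examples use Gaussian noise $z=\sigma g$.

### 5.1 Low Dimensional and Log-Concave Signals

Suppose $N(r)$ balls of radius $r$ cover the support of $\mathbb P$. Conditioning on a ball that contains $u$ bounds the mutual information: $I(u;u+\tau g)\le\log N(r)+r^2/(2\tau^2)$. The I-MMSE formula [11] gives $\mathrm{mmse}(\tau)\le2\tau^2I(u;u+\tau g)$. So (1.4) with $\delta=1$ yields

$$\mathbb E\|\hat u-u\|^2\le\inf_{r>0}\big(4r^2+32\sigma^2\log N(r)\big).$$

This involves neither the ambient dimension nor an entropy integral.

For log-concave $\mathbb P$, no extra noise is needed. As a function of $s=\sigma^{-2}$, the $\mathrm{mmse}$ has derivative $-\mathbb E\|\mathrm{Cov}(u\mid b)\|_F^2$ [25]. The Brascamp–Lieb inequality [4] gives $\mathrm{Cov}(u\mid b)\preceq I/s$. Hence $\mathrm{mmse}(\sigma)/\sigma^2$ is nonincreasing in $\sigma$. Taking $\delta=1/2$ in (1.4) bounds the error by $\frac{27}2\mathrm{mmse}(\sigma)$.

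### 5.2 Variational Denoisers

Let $\hat u$ be as in Lemma 2.2(i), for any regularizer $J$, convex or not, and let $\mathbb Q$ be its distribution. Theorem 3.2 and (3.1) give

$$\max\big\{\mathrm{mmse}(\sigma),W_2^2(\mathbb P,\mathbb Q)\big\}\le\mathbb E\|\hat u-u\|^2\le\frac{\tau}{\tau-\sigma}\Big(\sqrt{2\,\mathrm{mmse}(\tau)}+W_2(\mathbb P,\mathbb Q)\Big)^2.$$

The lower bound holds by definition. The regularizer enters both bounds only through $W_2(\mathbb P,\mathbb Q)$, which is determined by unpaired data. Under the push forward assumption of [12], this term vanishes.

### 5.3 Maximum Likelihood on Orbits

Let $\mathcal M$ be an orbit of a compact group of orthogonal maps. The maximum likelihood estimator is $P_{\mathcal M}$, and its risk is constant on $\mathcal M$. Apply Lemma 2.2(ii) and (1.4) to the invariant prior, whose Bayes risk is at most the minimax risk. For every $u\in\mathcal M$ and $\tau>\sigma$,

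$$\mathbb E\|P_{\mathcal M}(u+\sigma g)-u\|^2\le\frac{2\tau}{\tau-\sigma}\ \inf_f\sup_{v\in\mathcal M}\mathbb E\|f(v+\tau g)-v\|^2. \tag{5.1}$$

Thus maximum likelihood attains the sharp threshold for vanishing squared error in every such model.

For planted matching, $\mathcal M$ consists of all reorderings of a point cloud. Then (5.1) applies to linear assignment for every point cloud, with no assumption on how the points were generated.

For sparse tensor PCA, $\mathcal M$ consists of the tensors $x^{\otimes q}$, where $q\ge2$ and $x\in\{0,k^{-1/2}\}^p$ is a unit vector. When $k=o(p)$ and $\sigma^{-2}=2\beta k\log(p/k)$, the $\mathrm{mmse}$ tends to $0$ for $\beta>1$ and to $1$ for $\beta<1$ [23]. By Lemma 2.2(ii) and (1.4), the squared error of maximum likelihood also tends to $0$ for every $\beta>1$. The result of [6] gives the stronger conclusion of exact recovery, but for $k=o\big((\log p)^{1/(4q-1)}\big)$.

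## 6. Conclusion

We determined the accuracy lost when optimal transport replaces paired data in Gaussian denoising. The loss is a factor $\tau/(\tau-\sigma)$ against a supervised denoiser that has the same output distribution and faces noise level $\tau$. This factor cannot be improved. We also identified exactly which product noises admit a dimension-free guarantee against the Gaussian benchmark.

Two constants remain undetermined. When $\mathbb Q=\mathbb P$, our upper and lower bounds differ by a factor of up to four. For non-Gaussian noise, we do not know whether the condition $\tau>2\sigma$ can be relaxed.

## Appendix A. Proofs

Each result is recalled briefly before it is proved. To *draw* a variable given some others means to sample it from a kernel using fresh independent randomness. Optimal couplings can be chosen measurably in their marginals [29, Corollary 5.22], so the kernels below exist.

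We use the chain rule and data processing inequality for mutual information, along with two further facts. For any reference distribution $\gamma$,

$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(y\mid w)\,|\,\gamma\big)=I(y;w)+\mathrm{KL}\big(\mathrm{law}(y)\,|\,\gamma\big). \tag{A.1}$$

For $\gamma_\tau\triangleq\mathcal N(0,\tau^2I)$, Talagrand's inequality [27] states

$$W_2^2(\nu,\gamma_\tau)\le2\tau^2\,\mathrm{KL}(\nu\,|\,\gamma_\tau)\quad\text{for all }\nu. \tag{A.2}$$

**Lemma 2.2.** *(i) A variational denoiser is an exact transport estimate for its own distribution. (ii) Under symmetry, projection onto an orbit is an exact transport estimate for the invariant distribution, and every such estimate is a nearest point.*

*Proof.* (i) Set $f(y)\triangleq\inf_v\frac12\|y-v\|^2+J(v)$. Then $f(y)-J(v)\le\frac12\|y-v\|^2$ for all $y,v$. Almost surely, equality holds at $(b,\hat u)$ with both terms finite. Fix one pair $(y_0,v_0)$ with this property. Then

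$$f(b)\le J(v_0)+\tfrac12\|b-v_0\|^2,\qquad J(\hat u)\ge f(y_0)-\tfrac12\|y_0-\hat u\|^2.$$

Since $f(b)-J(\hat u)$ is integrable, these bounds show that $f(b)$ and $J(\hat u)$ are integrable. Any coupling $(b',v')$ with the same marginals therefore satisfies

$$\tfrac12\mathbb E\|b'-v'\|^2\ge\mathbb Ef(b)-\mathbb EJ(\hat u)=\tfrac12\mathbb E\|b-\hat u\|^2.$$

(ii) By invariance, $Ob$ is independent of $O$. Hence $O^{-1}P_{\mathcal M}(Ob)$ has distribution $\mathbb Q$. It is a nearest point to $b$, so its cost is $\mathbb E\,\mathrm{dist}(b,\mathcal M)^2$. Every coupling with a vector in $\mathcal M$ costs at least this much, with equality only if that vector is almost surely a nearest point. ∎

The next lemma is inequality (2.2).

**Lemma A.1.** *Under Assumption 3.1, let $\hat u$ be an $\varepsilon$-transport estimate. Let $w\sim\mathbb P$ and $\tilde z\sim\mu$ be independent of each other and defined on the same probability space as $\hat u$. Then*

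$$\mathbb E\|\hat u-u\|^2\le\mathbb E\|\hat u-w\|^2+\varepsilon+2\,\mathbb E\langle z-\tilde z,\hat u\rangle.$$

*Proof.* The vector $w+\tilde z$ has the distribution of $b$, so

$$\mathbb E\|u+z-\hat u\|^2\le\mathbb E\|w+\tilde z-\hat u\|^2+\varepsilon.$$

Expand both sides and cancel $\mathbb E\|z\|^2=\mathbb E\|\tilde z\|^2$ and $\mathbb E\langle z,u\rangle=\mathbb E\langle\tilde z,w\rangle$. ∎

**Theorem 3.2.** *If $z=\sigma g$ and $\tau>\sigma$, each $\varepsilon$-transport estimate with target $\mathbb Q$ has error at most $\frac{\tau}{\tau-\sigma}(S_{\mathbb Q}(\tau)+\varepsilon)$.*

*Proof.* We construct the second signal (Step 1) and the second noise (Step 2), and then apply Lemma A.1 (Step 3). Set $D\triangleq\|\hat u-u\|_{L^2}<\infty$. Set $y\triangleq u+\tau g$, using the same $g$ as in $b=u+\sigma g$.

**Step 1.** Let $v\sim\mathbb Q$ be any randomized function of $y$, and put $\Delta\triangleq\mathbb E\|v-u\|^2$. Draw $w$ given $\hat u$ using the conditional distribution of $u$ given $v$. Because $\hat u\sim\mathbb Q$, the pair $(w,\hat u)$ is distributed as $(u,v)$. Thus

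$$w\sim\mathbb P,\qquad\mathbb E\|\hat u-w\|^2=\Delta.$$

Data processing along the Markov chains $y\to\hat u\to w$ and $u\to y\to v$ gives

$$I(y;w)\le I(\hat u;w)=I(v;u)\le I(y;u). \tag{A.3}$$

**Step 2.** Apply (A.1) with $w$ and then with $u$. By (A.3),

$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(y\mid w)\,|\,\gamma_\tau\big)\le\mathbb E\,\mathrm{KL}\big(\mathrm{law}(y\mid u)\,|\,\gamma_\tau\big)=\frac{\mathbb E\|u\|^2}{2\tau^2}.$$

Draw $\tilde g$ given $(y,w)$ so that, conditionally on $w$, the pair $(y,\tau\tilde g)$ is an optimal coupling of $\mathrm{law}(y\mid w)$ and $\gamma_\tau$. Then $\tilde g$ is standard Gaussian and independent of $w$. By (A.2),

$$\mathbb E\|y-\tau\tilde g\|^2\le\mathbb E\|u\|^2.$$

Put $e\triangleq g-\tilde g$, so that $y-\tau\tilde g=u+\tau e$. Expanding the square gives

$$\mathbb E\langle e,u\rangle\le-\frac\tau2\|e\|_{L^2}^2. \tag{A.4}$$

**Step 3.** The Cauchy–Schwarz inequality and (A.4) yield

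$$\mathbb E\langle e,\hat u\rangle=\mathbb E\langle e,\hat u-u\rangle+\mathbb E\langle e,u\rangle\le D\|e\|_{L^2}-\frac\tau2\|e\|_{L^2}^2\le\frac{D^2}{2\tau}.$$

Lemma A.1 with $\tilde z=\sigma\tilde g$ now gives $D^2\le\Delta+\varepsilon+(\sigma/\tau)D^2$. Rearrange and take the infimum over $v$. ∎

**Theorem 3.3.** *(i) The constant $\tau/(\tau-\sigma)$ in Theorem 3.2 is optimal. (ii) When $\mathbb Q=\mathbb P$, the supremum of the ratio of the error to $\mathrm{mmse}(\tau)$ is at least $(2\tau^2-\sigma^2)/(\tau^2-\sigma^2)$.*

*Proof.* Steps 1 and 2 prove (i) and (ii), respectively. Both use the following fact. If $\xi_1,\dots,\xi_N$ are independent standard Gaussians, then as $N\to\infty$,

$$\Pr\Big[t\sqrt{2\log N}+\xi_1>\max_{i\ge2}\xi_i\Big]\to\begin{cases}1,&t>1,\\0,&t<1.\end{cases} \tag{A.5}$$

This holds because $\max_i\xi_i/\sqrt{2\log N}\to1$ in probability.

**Step 1.** Fix $c\in(0,\sigma/\tau)$ and $\tau'\in(\tau,\sigma/c)$, and set $a\triangleq\tau'\sqrt{2\log N}$. In $\mathbb R^{2N}$, let $\mathbb P$ be uniform on the points $ae_i$, and let $\mathbb Q$ be uniform on the points

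$$q_i\triangleq a\big(ce_i+\sqrt{1-c^2}\,e_{N+i}\big),\qquad i\le N.$$

Write $u=ae_{i^\star}$. Apply Lemma 2.2(ii) to the group that permutes both halves of the coordinates simultaneously. The transport estimate is the $q_i$ that maximizes

$$\langle b,q_i\rangle/a=ca\,\mathbf 1\{i=i^\star\}+\sigma\xi_i.$$

Since $c\tau'<\sigma$, (A.5) shows that the index is wrong with probability tending to one. The error is therefore $(2-o(1))a^2$.

At noise level $\tau$, select the largest of the first $N$ coordinates and output the corresponding $q_i$. By symmetry, the output has distribution $\mathbb Q$. Since $\tau'>\tau$, the index is correct with probability tending to one. Hence $S_{\mathbb Q}(\tau)\le(2(1-c)+o(1))a^2$. The ratio is at least $1/(1-c)-o(1)$, and we let $c\uparrow\sigma/\tau$.

**Step 2.** Fix $\rho>2(\tau^2/\sigma^2-1)$ and $\tau'\in(\tau,\sigma\sqrt{1+\rho/2})$. Set $a\triangleq\tau'\sqrt{2\log N}$ and $r\triangleq a\sqrt\rho$. Let $\mathcal M\subset(\mathbb R\times\mathbb R^k)^N$ consist of the vectors with exactly one nonzero block, of the form $(a,rv)$ with $\|v\|=1$. This is an orbit of the group generated by block permutations and orthogonal maps of the factors $\mathbb R^k$. Let $\mathbb P$ be its invariant distribution, and let $i^\star$ be the true block.

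By Lemma 2.2(ii), the transport estimate is the projection. Writing the blocks of $b$ as $(b_i',b_i'')$, it selects the block that maximizes the score $ab_i'+r\|b_i''\|$.

Fix $N$ and let $k\to\infty$. For a standard Gaussian $g''\in\mathbb R^k$, the variable $\|g''\|-\sqrt k$ converges in distribution to $\mathcal N(0,1/2)$. Moreover,

$$\|rv+\sigma g''\|-\sigma\|g''\|=\frac{r^2+2r\sigma\langle v,g''\rangle}{\|rv+\sigma g''\|+\sigma\|g''\|}\to0\quad\text{in probability}.$$

After subtracting $r\sigma\sqrt k$, the scores therefore converge jointly in distribution to

$$a^2\mathbf 1\{i=i^\star\}+a\sigma\sqrt{1+\rho/2}\ \xi_i.$$

Now let $N\to\infty$. By (A.5), the selected block is wrong with probability tending to one. The error is thus $(2(1+\rho)-o(1))a^2$.

At noise level $\tau$, select the block with the largest scalar coordinate, and output $(a,0)$ in that block and zero elsewhere. By (A.5), this gives $\mathrm{mmse}(\tau)\le(\rho+o(1))a^2$. The ratio is at least $2+2/\rho-o(1)$. Letting $\rho\downarrow2(\tau^2/\sigma^2-1)$ gives the stated constant. ∎

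For general noise we use the maximal correlation

$$\mathrm{MC}(\nu,\kappa)\triangleq\max\{\mathbb E\langle x,v\rangle:x\sim\nu,\ v\sim\kappa\}.$$

It is attained by the $W_2$-optimal couplings and is jointly continuous for $W_2$. Write $|\kappa|\triangleq(\int\|v\|^2\,d\kappa)^{1/2}$. The next two lemmas are versions of known facts (see [10]), proved here in the form we need.

**Lemma A.2.** *For all $\nu$ and $\kappa$,*

$$\mathrm{MC}(\nu,\kappa)-\mathrm{MC}(\mu,\kappa)\le B_\mu(\nu)\,|\kappa|.$$

*If $B_\mu(\nu)>0$, equality holds for some $\kappa$ with $|\kappa|=1$.*

*Proof.* Let $(x,v)$ attain $\mathrm{MC}(\nu,\kappa)$. Given any coupling of $\nu$ and $\mu$, use it to draw $\tilde x$ given $x$. Then

$$\mathrm{MC}(\nu,\kappa)-\mathrm{MC}(\mu,\kappa)\le\mathbb E\langle x-\tilde x,v\rangle=\mathbb E\big\langle x-\mathbb E[\tilde x\mid x],v\big\rangle.$$

The Cauchy–Schwarz inequality gives the first claim.

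The functions $\mathbb E[\tilde x\mid x]$ form a convex subset of $L^2(\nu)$ at distance $B_\mu(\nu)$ from the identity. If this distance is positive, projecting onto the closure of the set gives a unit vector $v(\cdot)\in L^2(\nu)$ such that

$$\mathbb E\langle x-\tilde x,v(x)\rangle\ge B_\mu(\nu)\quad\text{for every coupling}.$$

Let $\kappa\triangleq\mathrm{law}(v(x))$, and draw $\tilde x$ given $v(x)$ to attain $\mathrm{MC}(\mu,\kappa)$. Since $\mathbb E\langle x,v(x)\rangle\le\mathrm{MC}(\nu,\kappa)$, equality follows. ∎

**Lemma A.3.** *If $\mu$ satisfies Assumption 3.4, then so does $\mu^{\otimes n}$, with the same $\sigma$.*

*Proof.* Let $(x,v)$ attain $\mathrm{MC}(\nu,\kappa)$ on the product space, where $|\kappa|=1$. Let $\mathcal F_k$ be generated by $x_1,\dots,x_k$, and set $\bar v_k\triangleq\mathbb E[v_k\mid\mathcal F_k]$. Let $\nu_k$ and $\kappa_k$ be the conditional distributions of $x_k$ and $\bar v_k$ given $\mathcal F_{k-1}$.

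Draw $\tilde x_k$ given $\mathcal F_k$ so that, conditionally on $\mathcal F_{k-1}$, the pair $(\tilde x_k,\bar v_k)$ attains $\mathrm{MC}(\mu,\kappa_k)$. Given $\mathcal F_{k-1}$ and $\tilde x_1,\dots,\tilde x_{k-1}$, the vector $\tilde x_k$ has distribution $\mu$. Hence $\tilde x\sim\mu^{\otimes n}$. Lemma A.2, Assumption 3.4 and the Cauchy–Schwarz inequality give

$$\mathbb E\langle x_k-\tilde x_k,v_k\rangle=\mathbb E\langle x_k-\tilde x_k,\bar v_k\rangle\le\sigma\sqrt{2\,\mathbb E\,\mathrm{KL}(\nu_k|\mu)}\ \|v_k\|_{L^2}.$$

Sum over $k$, and use Cauchy–Schwarz and the chain rule $\sum_k\mathbb E\,\mathrm{KL}(\nu_k|\mu)=\mathrm{KL}(\nu|\mu^{\otimes n})$. This gives

$$\mathrm{MC}(\nu,\kappa)-\mathrm{MC}(\mu^{\otimes n},\kappa)\le\sigma\sqrt{2\,\mathrm{KL}(\nu|\mu^{\otimes n})}.$$

The equality case of Lemma A.2 completes the proof. ∎

**Theorem 3.6.** *Under Assumptions 3.1 and 3.4, inequality (3.3) holds for every $\tau>2\sigma$.*

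*Proof.* The three steps parallel those of Theorem 3.2. Set

$$D\triangleq\|\hat u-u\|_{L^2},\qquad\eta\triangleq W_2(\mathbb P,\mathbb Q),\qquad R\triangleq\sqrt{2\,\mathrm{mmse}(\tau)}+\eta+\sqrt\varepsilon.$$

**Step 1.** Draw $x\sim\mathbb P$ given $\hat u$ so that $\|x-\hat u\|_{L^2}=\eta$. Put $y\triangleq x+\tau g'$, where $g'$ is a fresh standard Gaussian. Draw $w$ given $y$ from the conditional distribution of $x$ given $y$. Then $w\sim\mathbb P$, and $x,w$ are conditionally independent and identically distributed given $y$. Hence

$$\|\hat u-w\|_{L^2}\le\eta+\sqrt{2\,\mathrm{mmse}(\tau)}. \tag{A.6}$$

Let $\mathcal F$ be generated by $(u,y,w)$, and set $\nu_{\mathcal F}\triangleq\mathrm{law}(z\mid\mathcal F)$. Since $z$ is independent of $u$, and $w$ was drawn from $y$ alone,

$$\mathbb E\,\mathrm{KL}(\nu_{\mathcal F}|\mu)=I(z;y\mid u)\le I(z,x;y\mid u)\le\frac{\mathbb E\|x-u\|^2}{2\tau^2}\le\frac{(D+\eta)^2}{2\tau^2}. \tag{A.7}$$

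The second inequality is (A.1), applied conditionally on $u$ with reference distribution $\mathcal N(u,\tau^2I)$.

**Step 2.** Set $\kappa_{\mathcal F}\triangleq\mathrm{law}(\hat u-u\mid\mathcal F)$. Draw $\tilde z$ so that, conditionally on $\mathcal F$, the pair $(\tilde z,\hat u-u)$ attains $\mathrm{MC}(\mu,\kappa_{\mathcal F})$. Then $\tilde z\sim\mu$ is independent of $(u,w)$, and so $\mathbb E\langle z-\tilde z,u\rangle=0$. Lemma A.2 and Assumption 3.4 give

$$\mathbb E\big[\langle z-\tilde z,\hat u-u\rangle\mid\mathcal F\big]\le\mathrm{MC}(\nu_{\mathcal F},\kappa_{\mathcal F})-\mathrm{MC}(\mu,\kappa_{\mathcal F})\le\sigma\sqrt{2\,\mathrm{KL}(\nu_{\mathcal F}|\mu)}\ |\kappa_{\mathcal F}|.$$

Take expectations and use Cauchy–Schwarz, (A.7) and $\mathbb E|\kappa_{\mathcal F}|^2=D^2$. This yields

$$\mathbb E\langle z-\tilde z,\hat u\rangle\le\frac\sigma\tau D(D+\eta). \tag{A.8}$$

**Step 3.** Put $\theta\triangleq2\sigma/\tau<1$. Lemma A.1, (A.6), (A.8) and $\eta\le R$ give $D^2\le R^2+\theta D(D+R)$. Equivalently,

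$$\big((1-\theta)D-R\big)(D+R)\le0.$$

Thus $D\le R/(1-\theta)$, which is (3.3). ∎

**Theorem 3.7.** *Assumption 3.4 holds for $\mu$ if and only if, for some $C$ and $\tau$, every solution of (1.3) under noise $\mu^{\otimes n}$ has error at most $C\,\mathrm{mmse}(\tau)$, for all $n$ and $\mathbb P$.*

*Proof.* Lemma A.3 and Theorem 3.6 with $\tau=4\sigma$ give (ii) from (i), with $C=8$.

For the converse, assume (ii). Fix $\nu$ with $H\triangleq\mathrm{KL}(\nu|\mu)<\infty$, and set $\beta\triangleq B_\mu(\nu)$ and $h\triangleq9\tau^2H$. We must show

$$\beta^2\le2\max(C,2)\,h. \tag{A.9}$$

We may assume $\beta^2>4h$. Then $\nu\ne\mu$, so $H>0$. We build a prior (Step 1), show that the transport denoiser fails on it (Step 2), and bound its Gaussian $\mathrm{mmse}$ (Step 3). Limits are taken as $n\to\infty$.

**Step 1.** By Lemma A.2, choose $\kappa$ with $|\kappa|=1$ and $\mathrm{MC}(\nu,\kappa)=\mathrm{MC}(\mu,\kappa)+\beta$. By the law of large numbers, there are $v_1,v_2,\ldots\in\mathbb R^m$ whose empirical distributions $\kappa_n$ converge to $\kappa$ in $W_2$. Fix a unit vector $e\in\mathbb R^m$, and set

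$$r\triangleq\frac{2h}\beta,\qquad a\triangleq\sqrt{nh},\qquad N\triangleq\lceil\exp(2nH)\rceil,\qquad\delta\triangleq\frac{h-r^2}2.$$

Then $\delta>0$ and $r\beta=h+r^2+2\delta$.

Signals are arrays with $N$ rows, columns $0,\dots,n$, and entries in $\mathbb R^m$. Let $\mathcal M$ consist of the arrays with exactly one nonzero row, equal to

$$(ae,\ rv_{\pi(1)},\dots,rv_{\pi(n)})$$

for some permutation $\pi$. Let $\mathbb P$ be uniform on $\mathcal M$. Permutations of the rows and of the last $n$ columns act transitively on $\mathcal M$ and preserve the noise distribution. By Lemma 2.2(ii), each solution of (1.3) is a nearest point. All points of $\mathcal M$ have the same norm, so the solution selects a row $j$ that maximizes

$$s_j\triangleq\max\{\langle b,v\rangle:v\in\mathcal M\text{ has nonzero row }j\}.$$

**Step 2.** Let $L_j$ be the empirical distribution of the noise entries $z_{j1},\dots,z_{jn}$. Optimal couplings of two $n$-point empirical distributions can be taken to be permutations. So for every row other than the true row $j^\star$,

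$$s_j=a\langle z_{j0},e\rangle+nr\,\mathrm{MC}(L_j,\kappa_n).$$

The score of row $j^\star$ exceeds this expression by at most $\|u\|^2=n(h+r^2+o(1))$. Since $L_{j^\star}\to\mu$ in $W_2$ in probability,

$$s_{j^\star}/n\le r\,\mathrm{MC}(\mu,\kappa)+h+r^2+o_{\Pr}(1). \tag{A.10}$$

Let $A_n$ be the set of $n$-tuples whose empirical distribution $L$ satisfies $r\,\mathrm{MC}(L,\kappa_n)\ge r\,\mathrm{MC}(\nu,\kappa)-\delta$. Then $\nu^{\otimes n}(A_n)\to1$. Data processing for the indicator of $A_n$ gives

$$\nu^{\otimes n}(A_n)\log\frac1{\mu^{\otimes n}(A_n)}\le nH+\log2.$$

Hence $\mu^{\otimes n}(A_n)\ge\exp(-3nH/2)$ for large $n$.

Choose $t$ with $\mu\{x:\langle x,e\rangle\ge-t\}\ge1/2$. Each of the $N-1$ false rows independently has probability at least $\frac12\exp(-3nH/2)$ of satisfying

$$s_j/n\ge r\,\mathrm{MC}(\nu,\kappa)-\delta-\frac{at}n=r\,\mathrm{MC}(\mu,\kappa)+h+r^2+\delta-o(1).$$

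Since $N\exp(-3nH/2)\to\infty$, some false row satisfies this with probability tending to one. By (A.10), the selected row is then wrong with probability tending to one. Therefore

$$\mathbb E\|\hat u-u\|^2\ge(1-o(1))\,2a^2=n(2h-o(1)). \tag{A.11}$$

**Step 3.** Under Gaussian noise of level $\tau$, select the row whose entry in column $0$ has the largest scalar product with $e$. Output $ae$ in that position and zero elsewhere. A union bound shows that the row is wrong with probability at most

$$N\exp\big(-a^2/(4\tau^2)\big)=N\exp(-9nH/4)\to0.$$

Thus $\mathrm{mmse}(\tau)\le n(r^2+o(1))$. Statement (ii) and (A.11) give $2h\le Cr^2=4Ch^2/\beta^2$. This is $\beta^2\le2Ch$, which proves (A.9). ∎

**Theorem 3.9.** *Each output of Algorithm 1 satisfies (3.4).*

*Proof.* Condition on $c=(c_1,\dots,c_n)$ and work in $\mathcal X^n$. The signal $(u_1,\dots,u_n)$ has distribution $\mathbb P^{\otimes n}$, whose minimum mean squared error is $n\,\mathrm{mmse}(\tau)$. By Lemma A.3, the noise satisfies Assumption 3.4.

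Let $\mathcal M_c$ be the set of reorderings of $c$, and let $\mathbb Q_c$ be uniform on it. The observations are exchangeable. By Lemma 2.2(ii), Algorithm 1 is therefore an exact transport estimate with target $\mathbb Q_c$. The same lemma, applied to the signal in place of the observation, gives

$$W_2^2(\mathbb P^{\otimes n},\mathbb Q_c)=\mathbb E\Big[\min_\pi\sum_i\|u_i-c_{\pi(i)}\|^2\ \Big|\ c\Big].$$

The expectation of the right side over $c$ is $n\eta_n^2$. Theorem 3.6, or Theorem 3.2 with (3.1) in the Gaussian case, yields

$$\Big(\mathbb E\Big[\sum_i\|\hat u_i-u_i\|^2\ \Big|\ c\Big]\Big)^{1/2}\le K\Big(\sqrt{2n\,\mathrm{mmse}(\tau)}+W_2(\mathbb P^{\otimes n},\mathbb Q_c)\Big).$$

Take the $L^2$ norm over $c$ and divide by $\sqrt n$. By symmetry all indices have the same expected error, which gives (3.4). ∎
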